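\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\vB}{\mathbf B}
\newcommand{\vW}{\mathbf W}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The graph Helmholtzian from second moments:\\ A short proof of pointwise consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Helmholtzian $\Delta_1$ of a manifold can be estimated from a point cloud by a weighted 1-Laplacian $\LL_1$, introduced by Chen, Wu, Meil\u{a} and Kevrekidis. We give a short, self-contained proof of their main result, the pointwise consistency of the up and down components of $\LL_1$. One lemma reduces the problem to a quadratic vector field on flat space, where each limit is a single second moment. The proof keeps the $\OO(\eps^4)$ bias, holds on $C^3$ manifolds, and covers general kernels with exponential decay. It also makes explicit two things that the original statement needs: a condition on the radius of the complex, and the dependence of the $n^{-1}$ terms on the bandwidth $\eps$. Examples show that neither can be omitted.
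\end{abstract}

\section{Motivation}

In this paper we revisit the estimation of the 1-Laplacian $\Delta_1$ of a manifold $\M$ from a random sample. Chen, Wu, Meil\u{a} and Kevrekidis \cite{CWMK} weight each triangle of sample points by a product of three kernels and obtain a {\em graph Helmholtzian} $\LL_1$, which they use to detect loops and to learn flows. Their main result (Theorems 3 and 5 there) is that, on a short edge, the up and down components of $\LL_1$ reproduce those of $\Delta_1$ up to explicit factors. These factors determine how the two components are combined.

The original proof expands the three line integrals around a triangle about a common edge. It sorts the terms by index pattern, recombines them through identities between second and fourth Gaussian moments, removes polynomial weights from the line integrals, and passes to $\M$ by moving frames. A second expansion of this kind treats the down component.

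We replace these computations by three observations.
(i) Within the permitted error, $\M$ is flat and the vector field is a quadratic polynomial.
(ii) The curl of a quadratic field is affine, so the circulation around a triangle is {\em exactly} the area times the curl at the centroid. Its average over the third vertex is a second moment.
(iii) The down component is a difference of two vertex averages. Each is a second moment times the divergence, and the fundamental theorem of calculus turns their difference into the required line integral.
No property special to the Gaussian is used. We also prove the finite sample step, for which \cite{CWMK} appeal to the standard ratio estimator.

Sections \ref{sec:background} and \ref{sec:problem} fix the notation and the estimator. Section \ref{sec:results} states the results and compares them with the printed statements of \cite{CWMK}, and Section \ref{sec:related} discusses earlier work. The complete proofs are in Supplements \ref{sec:flat}--\ref{sec:down}, whose items carry the prefix S.

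\section{Background: Hodge theory}
\label{sec:background}

\paragraph{The discrete 1-Laplacian}
Let $(V,E,T)$ be a simplicial complex with oriented vertex-edge and edge-triangle incidence matrices $\vB_1,\vB_2$. A {\em 1-cochain} assigns numbers $\omega_{xy}=-\omega_{yx}$ to the edges, and its {\em circulation} around a triangle is $f_{xyz}=\omega_{xy}+\omega_{yz}+\omega_{zx}$. Given triangle weights $w(x,y,z)$, an edge receives the total weight of its triangles, and a vertex the total weight of its edges. With these weights in diagonal matrices $\vW_2,\vW_1,\vW_0$, one sets \cite{HJ,CWMK}
\[
\LL_1^\up=\vW_1^{-1}\vB_2\vW_2\vB_2^\top,\qquad
\LL_1^\down=\vB_1^\top\vW_0^{-1}\vB_1\vW_1,\qquad
\LL_1=a\LL_1^\down+b\LL_1^\up .
\]
The inverse of a zero weight is taken to be zero.

\paragraph{The 1-Laplacian on a manifold}
We identify tangent vector fields with 1-forms and write $\dd^*$ for the codifferential, so that $\Delta_1=\dd\dd^*+\dd^*\dd$. For a 1-form $\alpha$ and a 2-form $F$ on $\R^d$,
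\begin{equation}
\label{eq:codiff}
\dd^*\alpha=-\sum_i\partial_i\alpha_i,\qquad (\dd^*F)(h)=\sum_i(\partial_iF)(h,e_i).
\end{equation}
The same formulas hold at the origin of any chart in which the metric is $I+\OO(|u|^2)$, since $\dd^*$ involves only the metric and its first derivatives.

\section{Problem formulation}
\label{sec:problem}

The vertices are a sample $X_1,\dots,X_n$ from $\M\subseteq\R^D$, together with two fixed points $x,y\in\M$. A vector field $\zeta$ induces the cochain $\omega$ whose value $\omega_{zz'}$ is the integral of $\zeta$ along a minimizing geodesic from $z$ to $z'$. We write $\gamma$ for the geodesic from $x$ to $y$. The aim is to expand the expected values of $\LL_1^\up\omega$ and $\LL_1^\down\omega$ on the edge $[x,y]$.

\paragraph{The triangle kernel}
The complex is the Vietoris-Rips complex of radius $r$: it contains the edges and triangles whose sides have Euclidean length at most $r$. Its triangles have weight
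\begin{equation}
\label{eq:kernel}
w(z,z',z'')=\kappa\Big(\frac{\|z-z'\|^2}{\eps^2}\Big)\,\kappa\Big(\frac{\|z-z''\|^2}{\eps^2}\Big)\,\kappa\Big(\frac{\|z'-z''\|^2}{\eps^2}\Big),
\end{equation}
and $w=0$ on triples with a side longer than $r$.

\paragraph{The parameters $\eps$, $\delta$ and $r$}
Throughout, $\eps$ is small and
\begin{equation}
\label{eq:scales}
\|x-y\|\le\delta=\OO(\eps^{3/2}),\qquad \eps\log(1/\eps)\le r\le\infty,\qquad N:=n\eps^d .
\end{equation}
The proofs in \cite{CWMK} integrate the third vertex over all of $\M$ and use $\delta$ only to bound $\|x-y\|$. This is the case $r=\infty$. Their algorithm also uses the letter $\delta$ for the radius of the complex, but with $r=\delta$ the expansion is false (Supplement \ref{sec:examples}), so we keep the two apart.

\section{Consistency results for the graph Helmholtzian}
\label{sec:results}

\begin{assumption}
\label{as:manifold}
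$\M$ is a compact $d$-dimensional $C^3$ submanifold of $\R^D$ without boundary. Its volume measure $\mu$ has mass 1, and the $X_i$ are i.i.d.\ with law $\mu$. The field $\zeta:\M\to\R^D$ is tangent to $\M$ and of class $C^3$.
\end{assumption}

\begin{assumption}
\label{as:kernel}
The kernel $\kappa\ge0$ is $C^1$, with $\kappa(0)>0$ and $\kappa(s)+|\kappa'(s)|\le Ce^{-cs}$.
\end{assumption}

These assumptions and \eqref{eq:scales} are in force in all statements. The constants $c,C>0$ and those in $\OO(\cdot)$ depend on $\M,\zeta,\kappa$ and the constant in \eqref{eq:scales}, but not on $x,y,n,\eps,\delta,r$. The limits involve the second moments
\begin{equation}
\label{eq:constants}
c_\up=\frac16\,\frac{\int u_1^2\,\kappa(|u|^2)^2\,du}{\int\kappa(|u|^2)^2\,du},\qquad
c_\down=\frac12\,\frac{\iint u_1^2\,\kappa(|u|^2)\kappa(|v|^2)\kappa(|u-v|^2)\,du\,dv}{\iint\kappa(|u|^2)\kappa(|v|^2)\kappa(|u-v|^2)\,du\,dv},
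\end{equation}
where $u,v$ range over $\R^d$. We begin by writing both operators as weighted averages.

\begin{lemma}
\label{lem:discrete}
For $s\in\{x,y\}$, let $A_s=\sum w(s,z,z')\,\omega_{sz}$ and $Z_s=\sum w(s,z,z')$, summed over ordered pairs of distinct vertices $z,z'\neq s$. Then
\[
(\LL_1^\up\omega)_{xy}=\frac{\sum_i w(x,y,X_i)f_{xyX_i}}{\sum_i w(x,y,X_i)},\qquad
(\LL_1^\down\omega)_{xy}=\frac{A_x}{Z_x}-\frac{A_y}{Z_y}.
\]
\end{lemma}

\begin{proof}
The matrix $\vB_2\vW_2\vB_2^\top$ does not depend on the orientations of the triangles. Orienting those on $[x,y]$ as $[x,y,X_i]$ gives the first formula. The second follows from $(\vB_1\vW_1\omega)_s=A_s$, $(\vW_0)_{ss}=Z_s$ and $(\vB_1^\top\phi)_{xy}=\phi_x-\phi_y$.
\end{proof}

\paragraph{Pointwise convergence of the up Laplacian $\LL_1^\up$}
The next proposition with $\psi\equiv1$ is the infinite sample limit. Allowing a general $\psi$ lets it cover finite samples as well.

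\begin{proposition}
\label{prop:up}
Let $\psi:[0,\infty)\to\R$ have $\psi(0)=\OO(1)$ and Lipschitz constant $\eta=\OO(1)$. With $w=w(x,y,z)$,
\[
\eps^{-d}\int_\M w\,\psi(w)\Big[f_{xyz}-c_\up\eps^2\int_\gamma\dd^*\dd\zeta\Big]d\mu(z)=\OO(\eps^4+\eps^2\delta\eta).
\]
\end{proposition}

\begin{theorem}
\label{thm:up}
For every $n\ge1$,
\[
\E\,(\LL_1^\up\omega)_{xy}=c_\up\,\eps^2\int_\gamma\dd^*\dd\zeta+\OO(\eps^4)+\OO\big(\eps^2\delta N^{-1}+e^{-cN}\big).
\]
\end{theorem}

\paragraph{Sketch of proof.}
By the centroid formula, the circulation is a linear plus a quadratic function of the displacement of $z$ from the midpoint of the edge. The linear part averages to zero, and the trace of the quadratic part gives $\dd^*\dd\zeta$. The expectation in Theorem \ref{thm:up} is an integral of the form in Proposition \ref{prop:up}, with $\eta=\OO(1/N)$. The full proofs are in Supplement \ref{sec:up}.

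\paragraph{Pointwise convergence of the down Laplacian $\LL_1^\down$}
Here it is enough to expand at one vertex.

\begin{proposition}
\label{prop:down}
Uniformly in $x\in\M$,
\[
\eps^{-2d}\iint_{\M^2}w(x,z,z')\big[\omega_{xz}+c_\down\eps^2\,\dd^*\zeta(x)\big]\,d\mu(z)\,d\mu(z')=\OO(\eps^4).
\]
\end{proposition}

\begin{theorem}
\label{thm:down}
For every $n\ge1$,
\[
\E\,(\LL_1^\down\omega)_{xy}=c_\down\,\eps^2\int_\gamma\dd\dd^*\zeta+\OO(\eps^4)+\OO\big(\delta N^{-1}+e^{-cN}\big).
\]
\end{theorem}

\paragraph{Sketch of proof.}
The odd part of $\omega_{xz}$ averages out, and the trace of its quadratic part gives the divergence. Subtracting the results at $x$ and $y$ gives the line integral. The sampling error is bounded by the delta method. The full proofs are in Supplement \ref{sec:down}.

\paragraph{The constants, and the choice of $a,b$}
The constants of \cite{CWMK} are computed for $\kappa(s)=e^{-s}$. For this kernel the two densities of $u$ in \eqref{eq:constants} are proportional to $e^{-2|u|^2}$ and $e^{-3|u|^2/2}$, with coordinate variances $\frac14$ and $\frac13$. Hence
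\[
c_\up=\frac1{24}=\frac23\,\frac{C_2}{C_0},\qquad c_\down=\frac16=\frac23\,\frac{C_1}{C_0},
\]
where $C_0,C_1,C_2$ are the integrals of $1$, $u_1^2$, $u_1^2u_2^2$ against $e^{-2|u|^2}$. These are the constants of \cite{CWMK}, and they confirm the choice $a=\frac14$, $b=1$.\footnote{We take $C_1$ from the supplement of \cite{CWMK}, where it yields $a=\frac14$. The expression after their Proposition 4 differs from it by a factor $2^d$.} For other kernels, the right ratio is $a/b=c_\up/c_\down$.

\paragraph{The error terms}
The bias $\OO(\eps^4)$ is the one in \cite{CWMK}; their further term $\OO(\eps\delta^2)$ is contained in it. They print the sampling error of both components as $\OO(\eps^2\delta n^{-1})$, from an expansion of a ratio as $n\to\infty$ with $\eps$ fixed. Theorems \ref{thm:up} and \ref{thm:down} prove this, and bound the hidden constants by $\OO(\eps^{-d})$ and $\OO(\eps^{-d-2})$; the term $e^{-cN}$ is absorbed once $N\ge C\log(1/\eps)$. When $\eps\to0$ with $n\eps^{d+5/2}\ge1$, as for the usual bandwidth $\eps\asymp n^{-1/(d+6)}$ \cite{Singer}, all our errors are $\OO(\eps^4)$, so the printed expansions hold with uniform constants. Without a relation between $n$ and $\eps$, neither holds with uniform constants (Supplement \ref{sec:examples}).

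\section{Related works and discussion}
\label{sec:related}

\paragraph{Consistency of graph Laplacians}
Expanding in tangent plane coordinates and discarding odd terms is the classical route to the limit of the graph Laplacian \cite{CL,Singer}. Lemma \ref{lem:flat}(b) is a three-point version of the estimates of Coifman and Lafon \cite{CL}, and Proposition \ref{prop:down} is their computation applied to a 1-form. Two further ingredients already appear in \cite{CWMK}: the replacement of geodesics by segments in the tangent plane, and the reflection of the third vertex through the midpoint of the edge. We prove what we use of them. The variance bound in Supplement \ref{sec:down} is Hoeffding's count for U-statistics \cite{Hoeffding}.

\paragraph{Hodge Laplacians from point clouds}
The use of Stokes' theorem to compare cochains with forms is classical \cite{Whitney,Dodziuk}. The closest recent work is by Lee and Maggs \cite{LM}, who integrate forms over the affine simplices of a sampled Vietoris-Rips complex. Their Lemmas 3.1 and 3.2 give Stokes' identity and the first order expansion of such integrals, of which our centroid formula is the exact case. Their main results concern inner products and codifferential energies, for a different choice of weights. Lerch, Wahl and Zamolodtchikov \cite{LWZ} bound the error of the up Dirichlet form with heat kernel weights. L\^e \cite{Le} proves consistency for an estimator built from tangent projections and curvature, without a complex. We know of no proof of the edgewise expansions of $\LL_1$ other than that of \cite{CWMK}.

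\section{Conclusion}

The pointwise consistency of the graph Helmholtzian follows from (i) a reduction to quadratic fields on flat space, (ii) the centroid formula for the up component, and (iii) a divergence at each endpoint for the down component. The same argument gives the ratio $a/b$ for general kernels and tracks the bandwidth in the sampling error. Spectral convergence, which \cite{CWMK} deduce for the down component from known results on graph Laplacians, is a separate question that we do not treat.

\clearpage
\appendix
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{\centering Supplementary Material}

\section{Technical lemma: the flat model}
\label{sec:flat}

Place the origin at $x$, with tangent plane $\R^d$. Near $x$, the manifold is a graph $p(u)=(u,g(u))$ with $g(0)=0$, $\nabla g(0)=0$ and bounded $C^3$ norm. The metric is $I+\nabla g^\top\nabla g$, and we write $d\mu=J(u)\,du$. Let $\Omega$ be a small ball about $0$, well inside the domain of $g$. By compactness, all of this is uniform in $x$.

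For $z,z'\in\M$ put
\[
\chi(z)=e^{-c\|z-x\|^2/\eps^2},\qquad \rho=\eps+\|z-x\|+\|z'-x\|,
\]
omitting the last term of $\rho$ if there is no $z'$. We abbreviate $\chi=\chi(z)$ and $\chi'=\chi(z')$, and let $c$ decrease from line to line. Then, for each fixed $k$,
\begin{equation}
\label{eq:rules}
\int\chi\,d\mu=\OO(\eps^d),\qquad \rho^k\chi\chi'=\OO(\eps^k\chi\chi'),\qquad
\chi=\OO(\eps^k\chi)\ \text{ if }\ \|z-x\|\ge\tfrac13\eps\log\tfrac1\eps .
\end{equation}
The same holds on $\R^d$, and $|u|\le\|p(u)\|\le C|u|$ on $\Omega$. Thus, in the integrals below, each factor $\rho$ counts as $\eps$, and the regions outside $p(\Omega)$ or $\Omega$ are negligible. The flat weight is
\[
w_0(u,v)=\kappa(|u|^2/\eps^2)\,\kappa(|v|^2/\eps^2)\,\kappa(|u-v|^2/\eps^2).
\]
By Assumption \ref{as:kernel}, $w(x,z,z')$, $w(y,z,z')$ and $w_0$ are all $\OO(\chi\chi')$.

\begin{lemma}[Flat model]
\label{lem:flat}
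In (a) and (b), let $z=p(u)$ and $z'=p(v)$ with $u,v\in\Omega$.
\begin{enumerate}
\item[(a)] Let $\alpha$ be the second order Taylor polynomial of the 1-form $p^*\zeta$ at $0$. Then
$\omega_{zz'}=\int_{[u,v]}\alpha+\OO(\rho^4)$, where $[u,v]$ is the straight segment.
\item[(b)] $w(x,z,z')=w_0(u,v)+\OO(\eps^2\chi\chi')$ and $J(u)=1+\OO(\rho^2)$. Under $(u,v)\mapsto(-u,-v)$, the weight $w(x,z,z')$ changes by $\OO(\eps^3\chi\chi')$ and $J(u)$ by $\OO(\rho^3)$.
\item[(c)] For all $z,z'\in\M$, $w(x,z,z')-w(y,z,z')=\OO\big((\delta/\eps+\eps^4)\chi\chi'\big)$ and $\omega_{xz}-\omega_{yz}=\OO(\delta+\rho^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\zeta\circ p=(\zeta_\parallel,\zeta_\perp)$ along $\R^d\times\R^{D-d}$. The coefficient vector of $p^*\zeta$ is $\zeta_\parallel+\nabla g^\top\zeta_\perp$. The first term is $C^3$, and the second is a product of two $C^2$ factors that vanish at $0$. Hence $p^*\zeta=\alpha+\OO(|u|^3)$.

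The geodesic from $z$ to $z'$ has length $\OO(|u-v|)$, so it stays in the graph. Write it as $p\circ\sigma$ on $[0,1]$, with $|\sigma|+|\sigma'|=\OO(\rho)$. Its acceleration is normal to $\M$ and of size $\OO(\rho^2)$. Normality means $\sigma''=-\nabla g(\sigma)^\top(g\circ\sigma)''$, so $\sigma''=\OO(\rho^3)$. Therefore $\sigma$ is within $\OO(\rho^3)$ of the segment $[u,v]$ in $C^1$ norm. The constant form $\alpha(0)$ has the same integral over both paths. The rest of $\alpha$ is Lipschitz and $\OO(\rho)$, so its two integrals differ by $\OO(\rho^4)$.

(b) Write $g=Q+\OO(\rho^3)$ and $\nabla g=\nabla Q+\OO(\rho^2)$, with $Q$ homogeneous quadratic. Then
\[
\|p(u)-p(v)\|^2=|u-v|^2+|Q(u)-Q(v)|^2+\OO(\rho^5),\qquad J(u)=1+\tfrac12|\nabla Q(u)|^2+\OO(\rho^3).
\]
The terms in $Q$ are even, of sizes $\OO(\rho^4)$ and $\OO(\rho^2)$. This settles $J$. If a triangle $x,z,z'$ or $y,z,z'$ has a side longer than $r$, then $z$ or $z'$ is at least $r/3$ from $x$. So by \eqref{eq:rules} we may ignore the cutoff at a cost $\OO(\eps^4\chi\chi')$. The product \eqref{eq:kernel}, as a function of the three squared side lengths, has gradient $\OO(\eps^{-2}\chi\chi')$. Flattening changes these squared lengths by $\OO(\rho^4)$, and reflecting changes them by $\OO(\rho^5)$. The mean value theorem and \eqref{eq:rules} give both claims on $w$.

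(c) Replacing $x$ by $y$ changes the squared lengths by $\OO(\delta\rho)$, and the same argument applies. The claim on $\omega$ follows from (a) if $z\in p(\Omega)$. Otherwise $\rho\ge c$, and $\omega$ is bounded.
\end{proof}

Since the metric is $I+\OO(|u|^2)$, the values of $\dd^*\zeta$ and $\dd^*\dd\zeta$ at $x$ are obtained by applying the Euclidean formulas \eqref{eq:codiff} to $\alpha$ and $\dd\alpha$ at $0$.

\paragraph{The denominators}
Both quantities in Lemma \ref{lem:discrete} are bounded by $3\sup|\omega|$. The theorems are therefore trivial for $N<1$, because of the term $e^{-cN}$, and we assume $N\ge1$. Since $\kappa(0)>0$, all triangles in a ball of radius $c\eps$ about $x$ have weight at least $c$. This ball contains $y$, and the number $K$ of sample points in it is binomial with $\E K\ge cN$. Let $G$ be the event $K\ge\E K/2$. Chernoff's bound $\mathbb P(G^c)\le e^{-\E K/8}$ gives, for some $c_0>0$,
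\begin{equation}
\label{eq:good}
\mathbb P(G^c)\le e^{-cN},\qquad\text{and on $G$:}\quad \sum_iw(x,y,X_i)\ge c_0N,\quad Z_x,Z_y\ge c_0N^2 .
\end{equation}

\section{Proofs of the pointwise convergence of the {\em up} component}
\label{sec:up}

\begin{proof}[Proof of Proposition \ref{prop:up}]
Write $y=p(h)$ and $z=p(u)$ with $u=h/2+t$, so that $|h|\le\delta$. The 2-form $F=\dd\alpha$ is affine, and the triangle $0,h,u$ has centroid $h/2+t/3$. By Lemma \ref{lem:flat}(a) and Stokes' theorem,
\begin{equation}
\label{eq:centroid}
f_{xyz}+\OO(\rho^4)=\tfrac12F_{h/2+t/3}(h,t)=\tfrac12F_{h/2}(h,t)+\tfrac16\sum_{i,j}t_it_j\,(\partial_iF)(h,e_j),
\end{equation}
where a subscript on $F$ is the point of evaluation.

In the chart, $\dd\zeta=\sum_k\dd(\zeta_k\circ p)\wedge\dd p_k$ and the metric are $C^2$, so $\dd^*\dd\zeta$ is $C^1$. Thus \eqref{eq:codiff} gives $\int_\gamma\dd^*\dd\zeta=\sum_i(\partial_iF)(h,e_i)+\OO(\delta^2)$. The bracket in the proposition is therefore
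\[
\tfrac12F_{h/2}(h,t)+P(t)+\OO(\rho^4),\qquad
P(t)=\sum_{i,j}\Big(\frac{t_it_j}6-c_\up\eps^2\mathbf 1_{i=j}\Big)(\partial_iF)(h,e_j)=\OO(\delta\rho^2).
\]
The remainder contributes $\OO(\eps^4)$. The other two terms are $\OO(\rho^2)$. So by Lemma \ref{lem:flat}(b) we may, at a cost $\OO(\eps^4)$, replace $w\psi(w)\,d\mu$ by $q(t)\,dt$ on $\R^d$, where $q=w_0\psi(w_0)$ and $w_0=w_0(h,h/2+t)$.

The function $q$ is even, because $t\mapsto-t$ exchanges $|u|$ and $|u-h|$. Hence the linear term integrates to zero. Moreover,
\[
q(t)=\kappa(0)\psi(0)\,\kappa(|t|^2/\eps^2)^2+\OO\big((\delta/\eps+\eta)\chi\big).
\]
Against the first summand, $P$ integrates to zero by rotation invariance and the definition of $c_\up$. The second summand contributes $\OO(\eps\delta^2+\eps^2\delta\eta)$, and $\eps\delta^2=\OO(\eps^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $m=c_\up\eps^2\int_\gamma\dd^*\dd\zeta$ and $w_i=w(x,y,X_i)$. On $G$,
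\[
(\LL_1^\up\omega)_{xy}-m=\frac{\sum_iw_i\,(f_{xyX_i}-m)}{\max(\sum_iw_i,\,c_0N)},
\]
and both sides are bounded everywhere. The $n$ terms on the right have the same expectation. Conditioning the first on $X_1=z$, we get
\begin{equation}
\label{eq:effective}
\E\,(\LL_1^\up\omega)_{xy}-m=\eps^{-d}\int_\M w\psi(w)\,(f_{xyz}-m)\,d\mu(z)+\OO(e^{-cN}),
\end{equation}
where
\[
\psi(s)=\E\,\frac{N}{\max(s+w_2+\dots+w_n,\;c_0N)} .
\]
This $\psi$ is bounded by $1/c_0$ and has Lipschitz constant at most $1/(c_0^2N)$. Proposition \ref{prop:up} finishes the proof.
\end{proof}

\section{Proofs of the pointwise convergence of the {\em down} component}
\label{sec:down}

\begin{proof}[Proof of Proposition \ref{prop:down}]
Let $z=p(u)$ and $z'=p(v)$. The constant and quadratic parts of $\alpha$ integrate over $[0,u]$ to an odd function $\ell(u)=\OO(\rho)$. By Lemma \ref{lem:flat}(a) and \eqref{eq:codiff}, the bracket in the proposition is
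\[
\ell(u)+\sum_{i,j}\Big(\frac{u_iu_j}2-c_\down\eps^2\mathbf 1_{i=j}\Big)\partial_i\alpha_j(0)+\OO(\rho^4).
\]
By Lemma \ref{lem:flat}(b), the density $w(x,z,z')J(u)J(v)$ has odd part $\OO(\eps^3\chi\chi')$, so $\ell$ contributes $\OO(\eps^4)$. The sum is $\OO(\rho^2)$, so for it we may replace the density by $w_0(u,v)$ at a cost $\OO(\eps^4)$. Its integral then vanishes, by rotation invariance and the definition of $c_\down$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:down}]
Let $\bar A_s=\iint w(s,z,z')\,\omega_{sz}\,d\mu\,d\mu$ and $\bar Z_s=\iint w(s,z,z')\,d\mu\,d\mu\ge c\eps^{2d}$. Proposition \ref{prop:down}, at $x$ and at $y$, gives
\begin{equation}
\label{eq:population}
\frac{\bar A_x}{\bar Z_x}-\frac{\bar A_y}{\bar Z_y}
=c_\down\eps^2\big(\dd^*\zeta(y)-\dd^*\zeta(x)\big)+\OO(\eps^4)
=c_\down\eps^2\int_\gamma\dd\dd^*\zeta+\OO(\eps^4).
\end{equation}
It remains to compare this with $\E R$, where $R=A_x/Z_x-A_y/Z_y$. We may assume $\delta\ge\eps^4$, since raising $\delta$ to $\eps^4$ does not change the order of the claimed error. On $G$ we have $R=\delta\,\Phi(U)$, with
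\[
U=\frac1{N^2}\Big(Z_x,\;Z_y,\;\frac{A_x-A_y}{\delta},\;\frac{A_y}{\eps},\;\frac{Z_y-Z_x}{\delta/\eps}\Big),\qquad
\Phi(U)=\frac{U_3}{U_1}+\frac{U_4U_5}{U_1U_2}.
\]

In the sums $A_s,Z_s$, give the index $0$ to the endpoint other than $s$. Then $U=N^{-2}\sum_{i\ne j}Y_{ij}$ over $0\le i,j\le n$, where $Y_{ij}$ depends only on the sample points with indices $i,j$. Put $\chi_0=1$ and $\chi_i=\chi(X_i)$. Lemma \ref{lem:flat}(c) and $\omega_{yz}=\OO(\rho)$ give
\[
|Y_{ij}|\le C\chi_i\chi_j .
\]
This includes the index $0$: there the triangle is the same for both $s$, and $\omega_{xy}-\omega_{yx}=\OO(\delta)$.

Now $\chi_i\le1$ and $\sum_{i=0}^n\E\chi_i=\OO(N)$. Two summands are independent unless they share an index, in which case they involve at most three indices. So $\E|U-\E U|^2=\OO(N^3/N^4)$. The summands with index $0$ contribute $\OO(1/N)$ to $\E U$, and the others contribute $(1-1/n)\bar U$, where $\bar U=\eps^{-2d}\,\E Y_{12}=\OO(1)$. Hence
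\begin{equation}
\label{eq:moments}
|\E U-\bar U|+\E|U-\bar U|^2=\OO(1/N).
\end{equation}
Note that $\delta\,\Phi(\bar U)$ is the left side of \eqref{eq:population}.

The convex set $\{U_1,U_2\ge c\}$ contains $\bar U$, and by \eqref{eq:good} it contains $U$ on $G$. On this set $\Phi$ grows at most quadratically, and its second derivatives are bounded within distance 1 of $\bar U$. Therefore
\[
\big|R-\delta\,\Phi(\bar U)-\delta\,\nabla\Phi(\bar U)\cdot(U-\bar U)\big|\le C\delta\,|U-\bar U|^2+C\,\mathbf 1_{G^c},
\]
where on $G^c$ we used only that $R$ is bounded. Taking expectations and using \eqref{eq:moments} gives $\E R=\delta\,\Phi(\bar U)+\OO(\delta/N+e^{-cN})$.
\end{proof}

\begin{remark}
Compactness was used only to make the charts uniform and $\omega$ bounded. If $\omega$ is bounded, both theorems hold with the same proofs near any interior point of an embedded $C^3$ manifold of volume 1.
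\end{remark}

\section{Effects of the radius $r$ and the sample size $n$}
\label{sec:examples}

The following examples justify the form of our statements and are not used in the proofs. Let $d\ge2$ and $\kappa(s)=e^{-s}$. Let $\M$ be flat near $x=0$, and take $y=\delta e_1$ with $\delta=\eps^{3/2}$.

\paragraph{The radius cannot be $\delta$}
Let $\zeta=u_2^2\,\dd u_1$ near $x$. Then \eqref{eq:centroid} has no remainder and reads $f_{xyz}=-\delta t_2^2/3$. The main term of Theorem \ref{thm:up} is $-\eps^{7/2}/12$. If $r=\delta$, then $|(\LL_1^\up\omega)_{xy}|\le\delta^3/3$ for every sample. The error is thus as large as the main term, however large $n$ is.

\paragraph{The sampling error of the up component}
Keep this $\zeta$, and take $r=\eps\log(1/\eps)$ and $N\asymp\eps^{-1/4}$. Up to $\OO(\eps^4)$, the right side of \eqref{eq:effective} is $-\delta\,\mathrm{Cov}(|t|^2,\psi(w_0))$ times a factor of order 1, where $t$ has density proportional to $w_0\propto e^{-2|t|^2/\eps^2}$. The sum $w_2+\dots+w_n$ lies in $[c_0N,CN]$ with probability at least $\frac12$, so $\psi(s)+cs/N$ is nonincreasing on $[0,1]$. Nondecreasing functions of $|t|$ are nonnegatively correlated, and hence
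\[
\mathrm{Cov}(|t|^2,\psi(w_0))\ge-\frac cN\,\mathrm{Cov}(|t|^2,w_0)\ge\frac{c\,\eps^2}N .
\]
The error has order $\eps^2\delta/N\asymp\eps^{15/4}$, which is not $\OO(\eps^4+\eps^2\delta/n)$.

\paragraph{The sampling error of the down component}
Let $\zeta=\dd u_1$ near $x$, so that the main term is zero. Take $r=\eps\log(1/\eps)$ and $N\asymp\eps^{-2}$. Split $A_x=A+A'$ and $Z_x=Z+Z'$, where the primes collect the triangles containing $y$. Reflecting the nearby sample points through $x$ gives $\E A=\E[\mathbf 1_GA/Z]=0$. Reflecting them through the midpoint of the edge gives $\E R=2\,\E[A_x/Z_x]$ and $\E A'=\frac32\delta\,n\int w(x,y,z)\,d\mu(z)\ge c\delta N$. On $G$ we have $Z\ge cN^2$ and
\[
\frac{A_x}{Z_x}-\frac AZ=\frac{\E A'}{Z_x}+\frac{(A'-\E A')-Z'A/Z}{Z_x}.
\]
By the count used for \eqref{eq:moments}, the $L^2$ norms of $A'-\E A'$, $Z'$ and $A$ are $\OO(\eps N^{1/2})$, $\OO(N)$ and $\OO(\eps N^{3/2})$. So the last fraction contributes $\OO(\eps N^{-3/2})=\OO(\eps^4)$ to the expectation. By Markov's inequality, $Z_x\le CN^2$ with probability at least $\frac12$. Thus $\E R\ge c\delta/N-\OO(\eps^4)\ge c\,\eps^{7/2}$, which again is not $\OO(\eps^4+\eps^2\delta/n)$.

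\end{document}
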